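# Admissibility and recurrence in the estimation of normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which generalized Bayes estimators of $k$ normal precision matrices are admissible under a quadratic loss. For a normal mean, Brown (1971) showed that such an estimator with bounded risk is admissible exactly when an associated diffusion is recurrent. We prove that this criterion holds for precision matrices when the prior is orthogonally invariant and has bounded logarithmic derivatives of all orders, provided that the sample sizes exceed a threshold depending on the prior. We also prove that it is false in general. In every model other than that of a single scalar precision, and for all sample sizes at which the unbiased estimator has finite risk, there is an inadmissible generalized Bayes estimator with bounded relative risk and a recurrent diffusion. The failure occurs for LKJ priors with beta prime variances, whose admissibility is determined exactly, and for a closed-form $2\times2$ estimator that dominates the unbiased estimator. For two scalar precisions and large samples, multiplying a smooth prior by a factor bounded away from zero and infinity can destroy admissibility, so that no integral test can characterize it.

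*Key words and phrases:* Admissibility, decision theory, generalized Bayes estimator, LKJ prior, recurrent diffusion, simultaneous estimation, superharmonic function, Wishart identity.

## 1 Introduction

Most known improvements on the usual estimators of a precision matrix are obtained in one way. The Wishart identity turns a difference of risks into the expectation of a differential expression, and this expression is shown to be negative. Examples are Efron and Morris (1976), Haff (1979) and, for gamma scale parameters, Berger (1980). For $k$ samples, Tsukuma and Kubokawa (2006) reduced the method to a superharmonic condition parallel to that of Stein (1981). They found shrinkage, enlargement and generalized Bayes estimators dominating the unbiased estimator, and then improved on these in turn. We ask where such a chain of improvements ends, and whether the Wishart identity can always supply the next link.

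Let $S_1,\dots,S_k$ be independent with

$$S_i\sim\mathcal W_{p_i}(\Sigma_i,n_i),\qquad n_i>p_i+3,\tag{1.1}$$

where the $n_i$ need not be integers. We regard $S=(S_1,\dots,S_k)$ and $\Lambda=\Sigma^{-1}$ as block diagonal matrices and write $\mathcal P$ for the cone of positive definite matrices of this form. Its order is $p_*=\sum p_i$ and its dimension is $p_0=\sum p_i(p_i+1)/2$. The loss is

$$\|\delta-\Lambda\|^2=\sum_{i=1}^k\mathrm{tr}(\delta_i-\Lambda_i)^2,\tag{1.2}$$

and the risk is $R(\delta,\Lambda)$. Put $a_i=(n_i-p_i-1)/2>1$ and $|S|^a=\prod|S_i|^{a_i}$. The density of $S$ is $q_\Lambda(S)\propto|\Lambda|^{n/2}|S|^ae^{-\mathrm{tr}\Lambda S/2}$, and the unbiased estimator is $\delta_i^{UB}=2a_iS_i^{-1}$.

A prior is a nonzero measure $\pi$ on $\mathcal P$ whose marginal $m_\pi=\int q_\Lambda\,\pi(d\Lambda)$ is everywhere finite. Let $\mathcal D$ be the gradient for the inner product $A\circ B=\mathrm{tr}AB$. The generalized Bayes estimator is

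$$\delta^\pi=\delta^{UB}-2\mathcal D\log m_\pi.\tag{1.3}$$

We call $\delta^\pi$ *bounded* if $\delta^\pi\le CS^{-1}$ for a constant $C$. In that case $R(\delta^\pi,\Lambda)/R(\delta^{UB},\Lambda)$ is bounded in $\Lambda$. For a positive smooth function $m$ on $\mathcal P$, put

$$\mathcal E_m(v)=\int_{\mathcal P}\|\mathcal Dv\|^2m\,dS.$$

We call $m$ *recurrent* if, for each compact $F\subset\mathcal P$, the infimum of $\mathcal E_m(v)$ is zero over Lipschitz $v$ with compact support in $\mathcal P$ and $v\ge1$ on $F$. This is equivalent to recurrence of the diffusion with generator $\mathcal D\circ\mathcal D+(\mathcal D\log m)\circ\mathcal D$; see Grigor'yan (1999).

For a normal mean, Brown (1971) proved that a generalized Bayes estimator with bounded risk is admissible if and only if its marginal is recurrent. Johnstone (1984) gave a Poisson counterpart, and Brown (1979) and Hartigan (2010) developed heuristic and asymptotic versions for other models. General sufficient conditions are due to Brown and Hwang (1982) and Eaton (1992). Recent work includes Roshka (2026) on normal means and Li and Komaki (2026) on prediction in gamma models. We know of no earlier necessary and sufficient condition of Brown's type for (1.1) and (1.2).

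Section 2 shows that recurrence is necessary for estimators with finite risk, and that it rules out any improvement through a pointwise inequality from the Wishart identity. Section 3 proves that recurrence is also sufficient for orthogonally invariant priors under an explicit finite-sample condition, which every regular invariant prior meets for large $n_i$.

Section 4 shows that invariance cannot be dropped, however large the sample. The simplest instance has $k=1$, $p=2$ and $n\ge6$:

$$\delta^*=(n-5)S^{-1}+2\,\mathrm{diag}(s_{11}^{-1},s_{22}^{-1})+\frac{2}{\mathrm{tr}S}\,I.\tag{1.4}$$

This estimator is generalized Bayes and bounded, dominates $\delta^{UB}$, and has a recurrent marginal. It is nevertheless inadmissible. The same failure occurs for proper LKJ priors of every order $p\ge2$. Section 5 shows that the finite-sample condition cannot be dropped either, and concludes that Brown's criterion fails for some bounded estimator whenever $p_*\ge2$.

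Two earlier phenomena are related. Brown (1988) noted that the positive-part James–Stein estimator cannot be improved through the differential inequality, but that estimator is not generalized Bayes. Stein (1964) and Berger (1976) showed how nuisance coordinates affect admissibility, and our counterexamples arise because (1.2) treats small precisions almost as nuisance parameters. We do not obtain a criterion for all priors, and the inadmissibility proofs of Section 4 do not exhibit a dominating estimator.

## 2 Necessity of recurrence

Throughout, $C$ and $c$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. The operator norm is $\|\cdot\|_{op}$. For $W\sim\mathcal W_p(I,n)$ with $n>p+3$, we have $E\|W^{-1}\|_{op}^q<\infty$ for some $q>2$.

A *Laplace transform* is a finite function $\int e^{-\mathrm{tr}\Lambda S/2}\mu(d\Lambda)$ on $\mathcal P$, where $\mu$ is a nonzero measure on the closure of $\mathcal P$. Laplace transforms are log-convex and are closed under products. They include $\hat\pi=m_\pi/|S|^a$, negative powers of $\mathrm{tr}S$ and of diagonal entries, and $|S_i|^{-b/2}$ for $b\ge p_i-1$ (Faraut and Korányi (1994), Chapter VII).

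Prior densities are taken with respect to Lebesgue measure for $\Sigma$. If $\pi$ has a density, a change of variables gives

$$m_\pi(S)=c\int_{\mathcal P}\pi(S^{1/2}W^{-1}S^{1/2})\,|W|^{n/2-p-1}e^{-\mathrm{tr}W/2}\,dW.\tag{2.1}$$

Fix $\pi$ and write $m=m_\pi$. For another prior $\nu$, put $u_\nu=m_\nu/m$ and

$$J(\nu)=\int\|\delta^\nu-\delta^\pi\|^2m_\nu\,dS=16\,\mathcal E_m(\sqrt{u_\nu}).$$

The following lemma is the form we need of the results of Blyth (1951) and Stein (1955).

**Lemma 2.1** *Let $\delta^\pi$ have finite risk.*

(1) *Suppose that priors $\nu_j$ satisfy $\int\|\Lambda\|^2d\nu_j<\infty$, $J(\nu_j)\to0$ and $\liminf u_{\nu_j}(S)>0$ for every $S$. Then $\delta^\pi$ is admissible.*

(2) *If $\delta^\pi$ is admissible, there are finitely supported $\nu_j$ such that $J(\nu_j)\to0$ and $u_{\nu_j}\to1$ locally uniformly.*

**Proof.** (1) The $\nu_j$-integrated risk of $\delta^\pi$ exceeds the finite Bayes risk by $J(\nu_j)$. If $\delta$ is at least as good as $\delta^\pi$, then $(\delta+\delta^\pi)/2$ improves on $\delta^\pi$ by at least $E\|\delta-\delta^\pi\|^2/4$. Hence $\int\|\delta-\delta^\pi\|^2m_{\nu_j}dS\le4J(\nu_j)$, and Fatou's lemma gives $\delta=\delta^\pi$ almost everywhere.

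(2) Suppose that $J(\nu)\ge\varepsilon>0$ for all finitely supported $\nu$ with $\nu\{I\}=1$. Each $R(\cdot,\Lambda)$ is convex and lower semicontinuous on $L^2(q_I)$, and the sublevel sets of $R(\cdot,I)$ are weakly compact. So, for a finite set $\Theta\ni I$, the vectors lying above $(R(\delta,\Lambda)-R(\delta^\pi,\Lambda))_{\Lambda\in\Theta}$ for some $\delta$ form a closed convex set. This set contains $-\varepsilon1_{\{I\}}$, since otherwise strict separation gives weights $\nu\ge0$ with $J(\nu)<\varepsilon\nu\{I\}$. By weak compactness, one $\delta$ works for all $\Theta$, and it dominates $\delta^\pi$.

Thus there are $\nu_j$ with $\nu_j\{I\}=1$ and $J(\nu_j)\to0$. The mean $c_j$ of $\sqrt{u_{\nu_j}}$ over a fixed ball is bounded away from zero. By Poincaré's inequality, $\sqrt{u_{\nu_j}}-c_j\to0$ locally in $L^2$. After dividing $\nu_j$ by $c_j^2$, the convex functions $\hat\nu_j$ converge to $\hat\pi$ locally in $L^1$, hence locally uniformly. ■

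Let $\psi$ be Lipschitz, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\chi_t=\psi(\mathrm{tr}S/t)\psi(\mathrm{tr}S^{-1}/t)$. Then $\|\mathcal D\chi_t\|\le C/t+C(\mathrm{tr}S^{-1})1\{\mathrm{tr}S^{-1}\ge t\}$, so that

$$\lim_{t\to\infty}\mathcal E_{m_\nu}(\chi_t)=0\quad\text{if}\quad\int(1+\|\Lambda\|^2)\,d\nu<\infty.\tag{2.2}$$

**Theorem 2.1** *If $\delta^\pi$ has finite risk and is admissible, then $m_\pi$ is recurrent.*

**Proof.** Take $\nu_j$ from Lemma 2.1 (2). For large $j$ and $t$, the function $v=2\chi_t\sqrt{u_{\nu_j}}$ exceeds one on a given compact set, and $\mathcal E_m(v)\le CJ(\nu_j)+C\mathcal E_{m_{\nu_j}}(\chi_t)$. Let $t\to\infty$ and then $j\to\infty$. ■

**Remark 2.1** The Wishart identity gives

$$R(\delta^\pi+h,\Lambda)-R(\delta^\pi,\Lambda)=E\Big[\|h\|^2-\frac4m\mathcal D\circ(mh)\Big].\tag{2.3}$$

Inserting $\chi_t$ shows that this is valid when $\delta^\pi$ is bounded, $h=O(\mathrm{tr}S^{-1})$, and the first derivatives of $h$ are $O((\mathrm{tr}S^{-1})^2)$.

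Suppose that $h$ is continuously differentiable and the bracket is everywhere nonpositive. Multiplying it by $v^2m$ and integrating by parts gives $\int v^2\|h\|^2m\,dS\le64\,\mathcal E_m(v)$. Thus $h=0$ if $m$ is recurrent. In this sense the usual method cannot improve on an estimator with a recurrent marginal. ■

Two elementary tests will be used repeatedly.

**Lemma 2.2** (1) *Let $\rho\ge0$ be Lipschitz, let $U\subset\mathcal P$, and suppose that $\int_{U\cap\{\rho\le t\}}m\,dS\le Ct^2$ for small $t$. Then there are cut-offs $\chi(\rho)\in[0,1]$ that vanish for small $\rho$, equal one on any prescribed set $\{\rho\ge t\}$ with $t>0$, and make $\int_U\|\mathcal D\chi\|^2m\,dS$ arbitrarily small. If the bound holds for large $t$, the same is true with small and large values of $\rho$ exchanged.*

(2) *If $m\ge c|S|^b$ with $b<1$ near a boundary point of rank $p_*-1$, then $m$ is not recurrent.*

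**Proof.** For (1), interpolate linearly in $\log\rho$ between $t^2$ and $t$. A dyadic sum bounds the integral by $C/|\log t|$. For (2), $|S|$ is locally comparable to the distance $y$ from the boundary. Apply Schwarz's inequality along parallel segments ending on the boundary, using $\int_0^1y^{-b}dy<\infty$. ■

We prove recurrence by multiplying such cut-offs. At each step, $U$ is the support of the product of the earlier ones.

## 3 Orthogonally invariant priors

### 3.1 The criterion and examples

A prior is *invariant* if it is unchanged by $\Sigma_i\mapsto O_i\Sigma_iO_i^t$ for all orthogonal $O_1,\dots,O_k$. The proofs of the next two results are in Subsection 3.2.

**Theorem 3.1** *Let $\pi$ be invariant. Suppose that there are constants $\gamma_i$ and $r_i>\max(\gamma_i+2,\,p_i-1)$ such that*

$$\delta_i^\pi\le(n_i-p_i-1+\gamma_i)S_i^{-1},\qquad i=1,\dots,k,\tag{3.1}$$

$$\hat\pi(S)\prod_i|S_i|^{r_i/2}\ \text{ is a Laplace transform}.\tag{3.2}$$

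*Then $\delta^\pi$ is admissible if and only if $m_\pi$ is recurrent.*

Condition (3.1) limits the enlargement of $\delta^{UB}$. Condition (3.2) says that $m_\pi$ already has the form of a marginal for the smaller sample sizes $n_i-r_i$.

Call a positive smooth density $\pi$ *regular* if each derivative of

$$X\mapsto\pi(A(I+X)A^t)/\pi(AA^t)$$

at $X=0$ is bounded uniformly over nonsingular block diagonal $A$. Products of powers of $|\Sigma_i|$, $\mathrm{tr}\Sigma$, $|I+\Sigma_i|$, $\sigma_{jj}$ and $1+\sigma_{jj}$ are regular.

**Corollary 3.1** *For each regular invariant density $\pi$ there is $n_0$ with the following property. If all $n_i\ge n_0$, then $\delta^\pi$ is admissible if and only if the function $\pi$ is recurrent.*

**Example 3.1** Let $p_*\ge2$ and $\pi=\prod|\Sigma_i|^b\,\ell(\mathrm{tr}\Sigma)$ be regular. Then $\pi$ is recurrent if and only if $b\ge1$ and

$$\int_0^1\frac{dt}{t^{p_0+bp_*-1}\ell(t)}=\int_1^\infty\frac{dt}{t^{p_0+bp_*-1}\ell(t)}=\infty.$$

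Necessity follows from Lemma 2.2 (2) and Schwarz's inequality along rays. For sufficiency, the divergence of the two integrals gives cut-offs in $\mathrm{tr}\Sigma$ of small energy. Lemma 2.2 (1) then applies to the smallest eigenvalue.

For large $n_i$ this decides the admissibility of $\delta^\pi$. The priors in Theorem 4.2 of Tsukuma and Kubokawa (2006) have this form with $b>0$ and $\ell$ a positive power, so their estimators are inadmissible. ■

**Example 3.2** Let $p_*\ge2$ and $\kappa=p_0+p_*-2$. The function $m=(\mathrm{tr}S)^{-\kappa}\prod|S_i|$ is recurrent by Example 3.1, and it gives

$$\delta_i=(n_i-p_i-3)S_i^{-1}+\frac{2\kappa}{\mathrm{tr}S}I.$$

If $n_i>p_i+3+2\kappa$ for all $i$, Theorem 3.1 applies with $\gamma_i=2\kappa-2$ and $r_i=n_i-p_i-3$. This estimator of Efron–Morris type is then admissible. ■

### 3.2 Proofs

**Proof of Theorem 3.1.** The risk is finite by (3.1), so necessity is Theorem 2.1. Assume that $m$ is recurrent. By truncating, smoothing and averaging over rotations, we find smooth invariant functions $v_j$ with compact support and $0\le v_j\le1$. They equal one on compact sets exhausting $\mathcal P$, and $\mathcal E_m(v_j)\to0$. We turn each $v=v_j$ into an exact ratio of marginals.

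Let $W$ have independent blocks $W_i\sim\mathcal W_{p_i}(I,r_i)$. The matrices $W^{-1/2}SW^{-1/2}$ and $S^{1/2}W^{-1}S^{1/2}$ have the same eigenvalues in each block. Hence

$$u(S):=E\,v^2(W^{-1/2}SW^{-1/2})=c\,|S|^{r/2}\int v^2(L^{-1})\,|L|^{(r-p-1)/2}e^{-\mathrm{tr}LS/2}\,dL.$$

By (3.2), $u\hat\pi$ is a product of two Laplace transforms. One of the two measures has compact support in $\mathcal P$, so their convolution is carried by $\mathcal P$. Therefore $u=u_\nu$ for a prior $\nu$. Moreover, $u\to1$ pointwise as $j\to\infty$.

Next, (3.1) and $\delta^\pi\ge0$ give $-(\gamma_i/2)S_i^{-1}\le\mathcal D_i\log m\le a_iS_i^{-1}$. Let $w_{il}$ be the eigenvalues of $W_i$. Differentiating $\log m$ along the path $T^{1/2}W^tT^{1/2}$, $0\le t\le1$, and using invariance, we get

$$m(W^{1/2}TW^{1/2})=m(T^{1/2}WT^{1/2})\le m(T)\,G(W),\qquad G(W)=\prod_{i,l}\max(w_{il}^{a_i},w_{il}^{-\gamma_i/2}).\tag{3.3}$$

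Put

$$B=E\big[\|W^{-1}\|_{op}^2\,|W|^{(p+1)/2}G(W)\big].$$

In the eigenvalue integral for $B$, the power of each $w_{il}$ at zero is at least $(r_i-\gamma_i)/2-2>-1$. Thus $B<\infty$.

Write $T=W^{-1/2}SW^{-1/2}$. The chain rule and Schwarz's inequality give

$$\|\mathcal D\sqrt{u(S)}\|^2\le E\big[\|W^{-1}\|_{op}^2\|(\mathcal Dv)(T)\|^2\big].$$

Integrate against $m$, and use $dS=|W|^{(p+1)/2}dT$ and (3.3). This yields

$$\mathcal E_m(\sqrt u)\le B\,\mathcal E_m(v).$$

Since $\mathrm{tr}S^{-1}\le\|W^{-1}\|_{op}\mathrm{tr}T^{-1}$, the same substitution gives

$$\int\|\Lambda\|^2d\nu\le C\int(\mathrm{tr}S^{-1})^2um\,dS\le CB\int(\mathrm{tr}T^{-1})^2v^2m\,dT<\infty.$$

Lemma 2.1 (1) completes the proof. ■

**Proof of Corollary 3.1.** Regularity gives $\gamma>0$ with $-\gamma\Sigma^{-1}\le2\mathcal D\log\pi\le\gamma\Sigma^{-1}$. As in (3.3), the ratio $\pi(S^{1/2}W^{-1}S^{1/2})/\pi(S)$ and its reciprocal are at most $\prod\max(w_{il},w_{il}^{-1})^{\gamma/2}$. By (2.1), $m\asymp\pi$ when $n_i>2p_i+\gamma$. Hence $m$ is recurrent exactly when $\pi$ is.

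By invariance, the argument of $\pi$ in (2.1) may be replaced by $W^{-1/2}SW^{-1/2}$. Since $|\Sigma|^{\gamma/2}\pi$ is nondecreasing in the Loewner order, so is $|S|^{\gamma/2}m$. This is (3.1) with $\gamma_i=\gamma$.

Fix an integer $b$ with $2b>\max(\gamma+2,p_i-1)$ for all $i$. Let $\mathcal C=\prod(\det\mathcal D_i)^b$, acting in the variable $\Lambda$. Put $\varphi(\Lambda)=|\Lambda|^s\pi(\Lambda^{-1})$ with $s_i=n_i/2-p_i-1$. A derivative of $\varphi$ of order $j$ is $O(\|\Lambda^{-1}\|_{op}^j\varphi)$. For large $n_i$, therefore, all derivatives up to order $bp_*$ vanish on the boundary and grow polynomially. Integration by parts gives

$$|S|^b\hat\pi(S)=c\int e^{-\mathrm{tr}\Lambda S/2}\,\mathcal C\varphi(\Lambda)\,d\Lambda.$$

At $\Lambda=AA^t$,

$$\mathcal C\varphi(\Lambda)=|\Lambda|^{s-b}\,\mathcal C_X\Big[|I+X|^s\,\pi\big(A^{-t}(I+X)^{-1}A^{-1}\big)\Big]_{X=0}.$$

Expand by Leibniz's rule. Cayley's identity states that

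$$\det(\mathcal D)|X|^s=s(s+\tfrac12)\cdots(s+\tfrac{p-1}2)|X|^{s-1}.$$

So the term in which no derivative falls on $\pi$ is $\pi(\Lambda^{-1})\prod s_i^{bp_i}\{1+O(1/\min s_i)\}$. By regularity, every other term is $\pi(\Lambda^{-1})\prod s_i^{bp_i}\,O(1/\min s_i)$, uniformly in $A$. Hence $\mathcal C\varphi>0$ for large $n_i$, and (3.2) holds with $r_i=2b$. ■

## 4 Priors that separate variances and correlations

### 4.1 Failure of the criterion at every sample size

In this section $k=1$ and $p\ge2$. Partition

$$S=\begin{pmatrix}A&z\\z^t&t\end{pmatrix},\qquad t=s_{pp},$$

and put $B_t=\{z:z^tA^{-1}z\le t/2\}$. The next theorem gives a cause of inadmissibility that recurrence does not detect.

**Theorem 4.1** *Let $\delta^\pi$ have finite risk and let $b<(3-p)/2$. Suppose that, for each $A$ in a set of positive Lebesgue measure,*

$$m_\pi(S)\asymp t^b\qquad(z\in B_t,\ 0<t\le1),\tag{4.1}$$

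*with constants that may depend on $A$. Then $\delta^\pi$ is inadmissible.*

The reason is a mismatch of scales. The diffusion can reach $t=0$ only if $z$ also vanishes, which is an event of codimension $p$. A ratio of marginals, however, cannot resolve $z$ on a scale finer than $\sqrt t$. The cut-offs that establish recurrence are then unavailable as ratios of marginals.

**Corollary 4.1** *Let $p=2$ and $n\ge6$. The estimator $\delta^*$ in (1.4) is generalized Bayes and bounded, dominates $\delta^{UB}$, and has a recurrent marginal. It is inadmissible.*

Now write $\Sigma=D^{1/2}\Gamma D^{1/2}$, where $D=\mathrm{diag}(d_1,\dots,d_p)$ and $\Gamma$ is the correlation matrix. Following Barnard, McCulloch and Meng (2000), take $\Gamma,d_1,\dots,d_p$ independent. Give $\Gamma$ the LKJ density of Lewandowski, Kurowicka and Joe (2009), and give each $d_j$ a beta prime density:

$$\Gamma\sim|\Gamma|^{\eta-1},\qquad d_j\sim\phi(x)=x^{\alpha-1}(1+x)^{-\alpha-\beta},\qquad\alpha,\beta,\eta>0,\tag{4.2}$$

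up to normalization. This prior is proper and regular, although its Bayes risk may be infinite.

**Theorem 4.2** *For the prior (4.2) and every $n>p+3$, the estimator $\delta^\pi$ is bounded, and the following hold.*

(1) *$\delta^\pi$ is admissible if and only if $\eta\ge2$ and $\alpha\ge2$.*

(2) *$m_\pi$ is recurrent if $\eta\ge2$ and $\alpha>\max\{1,(5-p)/2\}$.*

Thus, for $\eta\ge2$, Brown's criterion gives the wrong answer on the whole interval $3/2<\alpha<2$ when $p=2$, and on $1<\alpha<2$ when $p\ge3$. In particular, Corollary 3.1 is false without invariance.

### 4.2 Proofs

**Proof of Theorem 4.1.** Suppose that $\delta^\pi$ is admissible. Take $\nu_j$ from Lemma 2.1 (2), and put $u_j=u_{\nu_j}$. By Fubini's theorem, after passing to a subsequence, we can fix $A$ satisfying (4.1) for which

$$e_j=\iint m\,(\partial_t\sqrt{u_j})^2\,dz\,dt\to0.$$

On the region in (4.1) we have $|S|\asymp t$, and hence $\hat\pi\asymp t^{b-a}$.

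Let $\theta=(3-p)/2-b>0$, and let $N_j(t)$ be the mean of $u_j(\cdot,t)$ over $B_t$. Since $\nu_j$ has finite support, $\hat\nu_j$ is bounded. So $N_j(t)=O(t^{a-b})$ as $t\to0$, where $a-b>\theta$. Therefore $t^{-\theta}N_j(t)$ attains its maximum over $(0,1]$ at some $t_j$. Because $u_j\to1$ locally uniformly, $t_j\to0$, and $N_j(t_j)\ge t_j^\theta/2$ for large $j$.

Rescale by putting

$$g_j(z,t)=\{u_j(\sqrt{t_j}\,z,\,t_jt)/N_j(t_j)\}^{1/2}.$$

For $t\le2$, the mean of $g_j^2(\cdot,t)$ over $B_t$ is at most $t^\theta$, with equality at $t=1$. For fixed $\tau\in(0,1)$, condition (4.1) gives

$$\int_\tau^2\!\!\int_{B_t}(\partial_tg_j)^2\,dz\,dt\le C_\tau\frac{t_j^{(3-p)/2-b}}{N_j(t_j)}\,e_j\le2C_\tau e_j\to0.$$

Hence $g_j(\cdot,2)-g_j(\cdot,1)\to0$ in $L^2(B_1)$, and $g_j(\cdot,2)-g_j(\cdot,\tau)\to0$ in $L^2(B_\tau)$. The function $G_j=g_j^2(\cdot,2)$ therefore has

- mean at most $2^\theta$ over $B_2$;
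- mean tending to one over $B_1$;
- mean at most $\tau^\theta+o(1)$ over $B_\tau$.

On $B_2$ we have $G_j\asymp H_j$, where $H_j$ is a constant multiple of $\hat\nu_j$ evaluated at $(A,\sqrt{t_j}z,2t_j)$. The constants of comparison do not depend on $j$ or $\tau$.

The function $H_j$ is log-convex. Its value at a point is thus at most its mean over any ellipsoid centered there. Hence $H_j\le C$ on $B_{3/2}$, and $H_j(0)\le C\tau^\theta+o(1)$. Let $\kappa=(2/3)^{1/2}$. For $z\in B_1$, log-convexity gives

$$H_j(z)\le H_j(z/\kappa)^\kappa H_j(0)^{1-\kappa}\le C\{\tau^\theta+o(1)\}^{1-\kappa}.$$

Averaging over $B_1$ and letting $j\to\infty$ yields $1\le C\tau^{\theta(1-\kappa)}$. This is false for small $\tau$. ■

**Proof of Corollary 4.1.** Let $g=1-s_{12}^2/(s_{11}s_{22})$ and $m=g/\mathrm{tr}S$. Then

$$m/|S|^a=|S|^{-(n-5)/2}s_{11}^{-1}s_{22}^{-1}(\mathrm{tr}S)^{-1}$$

is the Laplace transform of a measure on $\mathcal P$. So $m$ is a marginal, and (1.3) gives $\delta^*$, which is bounded. Condition (4.1) holds with $b=0<1/2$, so $\delta^*$ is inadmissible.

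Since $m$ is homogeneous of degree $-1$ and $g\le1$, the mass of $\{\|S\|\le t\}$ is $Ct^2$. Lemma 2.2 (1) restricts attention to an annulus, on which $m$ is bounded. There, the set where a given row of $S$ has length at most $t$ has volume $O(t^2)$, so we may cut off short rows. On the remaining set, $m$ is at most a constant times the smallest eigenvalue. A final application of the lemma proves recurrence.

Finally, $\mathcal D\circ\mathcal D=\partial_{11}^2+\partial_{22}^2+\frac12\partial_{12}^2$. We have $\mathcal D\circ\mathcal Dg\le-1/(s_{11}s_{22})$ and $\mathrm{tr}\,\mathcal Dg\ge0$. For $f=\sqrt m$ it follows that

$$\frac{\mathcal D\circ\mathcal Df}{f}=\frac{\mathcal D\circ\mathcal Dg}{2g}-\frac{\|\mathcal Dg\|^2}{4g^2}-\frac{\mathrm{tr}\,\mathcal Dg}{2g\,\mathrm{tr}S}+\frac{3}{2(\mathrm{tr}S)^2}\le-\frac1{2(\mathrm{tr}S)^2}.$$

By Theorem 2.1 of Tsukuma and Kubokawa (2006), the risk of $\delta^*$ minus that of $\delta^{UB}$ is $16E[\mathcal D\circ\mathcal Df/f]$, which is negative. ■

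**Proof of Theorem 4.2.** The density of $\Sigma$ is proportional to $|\Gamma|^{\eta-1}\prod d_j^{-(p-1)/2}\phi(d_j)$. Also, $1/(\Gamma^{-1})_{jj}$ has the beta distribution with parameters $\eta$ and $(p-1)/2$, so that

$$P\{(\Gamma^{-1})_{jj}>x\}\le Cx^{-\eta},\qquad P\{d_j\le x\}\le Cx^\alpha.\tag{4.3}$$

*Step 1: boundedness.* For large $\kappa$, the function $t^\kappa\pi(t\Sigma)$ is nondecreasing in $t$. By (2.1), so is $t^\kappa m(tS)$. Hence $\mathrm{tr}S\delta^\pi\le2ap+2\kappa$. Since $\delta^\pi\ge0$, we have $\delta^\pi\le(\mathrm{tr}S\delta^\pi)S^{-1}$.

*Step 2: inadmissibility.* Restrict (2.1) to $W$ near $I$. This gives $m\ge c|S|^{\eta-1}$ near any matrix of rank $p-1$ with positive diagonal. If $\eta<2$, Lemma 2.2 (2) and Theorem 2.1 apply.

Let $\alpha<2$. Write $S=QS^\circ Q$ with $Q=\mathrm{diag}(1,\dots,1,\sqrt t)$. For fixed $A$ and $z\in B_t$, the matrix $S^\circ$ ranges over a compact subset of $\mathcal P$. For $t\le1$, the density $t\phi(tx)$ of $d_p/t$ lies between $t^\alpha\phi(x)$ and $t^\alpha x^{\alpha-1}$. Therefore

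$$m(S^\circ)\le t^{(p+1)/2-\alpha}m(S)\le m^*(S^\circ),$$

where $m^*$ is the marginal obtained by replacing $\phi(d_p)$ with $d_p^{\alpha-1}$. On the compact set, $q_\Lambda(S^\circ)\le C\min(1,d_p^{-n/2})$, and $\alpha<n/2$. So $m^*$ is bounded there. Thus (4.1) holds with $b=\alpha-(p+1)/2<(3-p)/2$, and Theorem 4.1 applies.

*Step 3: admissibility.* Let $\alpha,\eta\ge2$ and $X=\log_+\mathrm{tr}\Lambda$. Since $\mathrm{tr}\Lambda=\sum(\Gamma^{-1})_{jj}/d_j$, independence and (4.3) give

$$P(X>x)\le C(1+x)e^{-2x}.$$

For $0<\varepsilon\le1$, put $G(x)=\{(1+x)^{-\varepsilon}-1/2\}_+$ and $\nu=G(X)^2\pi$. Then $\int\|\Lambda\|^2d\nu<\infty$, and $u_\nu\to1/4$ pointwise as $\varepsilon\to0$.

We bound $J(\nu)$ in the manner of Eaton (1992). Let $\Lambda$ and $\Lambda'$ be independent draws from the posterior, with primes marking quantities computed from $\Lambda'$. Then

$$u_\nu(\delta^\nu-\delta^\pi)=\tfrac12E[\{G(X)^2-G(X')^2\}(\Lambda-\Lambda')\mid S].$$

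Schwarz's inequality gives

$$J(\nu)\le E\big[\{G(X)-G(X')\}^2\|\Lambda-\Lambda'\|^2\big].$$

The matrix $W=\Lambda^{1/2}S\Lambda^{1/2}\sim\mathcal W_p(I,n)$ is independent of $\Lambda$. It satisfies $\Lambda\le\|W\|_{op}S^{-1}$ and $S^{-1}\le\|W^{-1}\|_{op}\Lambda$. Put $Y=\log_+\mathrm{tr}S^{-1}$ and $\omega=1+\|\log W\|_{op}$. Then $|X-Y|\le\omega-1$, and so

$$|G(X)-G(Y)|\le\varepsilon\omega^3(1+Y)^{-1-\varepsilon},\qquad\|\Lambda\|\le\|W\|_{op}e^Y.$$

The same bounds hold for the primed variables. With $\Psi(y)=e^{2y}(1+y)^{-2-2\varepsilon}$, symmetry gives

$$J(\nu)\le C\varepsilon^2E\big[\Psi(Y)(\omega^{12}+\|W\|_{op}^4)\big].$$

Now $\Psi(Y)\le\Psi(X)\,\omega^4\max(1,\|W^{-1}\|_{op}^2)$, and the resulting function of $W$ is integrable. Hence

$$J(\nu)\le C\varepsilon^2E\Psi(X)\le C\varepsilon^2\sum_{l\ge0}(1+l)^{-1-2\varepsilon}\le C\varepsilon.$$

Lemma 2.1 (1) applies.

*Step 4: recurrence.* By Step 3 and Theorem 2.1, we may assume $\alpha<2$. Put $\theta=2-\alpha$. The hypothesis on $\alpha$ means that $\theta<\min\{\alpha,(p-1)/2\}$. Since $m$ is a probability density, Lemma 2.2 (1) restricts attention to a set $\{\|S\|\le M\}$.

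Write $S=D^{1/2}VD^{1/2}$, where $V=\Gamma^{1/2}W\Gamma^{1/2}$ and $W\sim\mathcal W_p(I,n)$ is independent of $(\Gamma,D)$. Let $\rho_j$ be the length of the $j$th row of $S$. Put $w=(v_{lp})_{l<p}$ and $d_*=\min_{l<p}d_l$. If $\rho_p\le t$, then

$$d_p\le\min\Big(\frac t{v_{pp}},\frac{t^2}{d_*\|w\|^2}\Big).$$

Bound the minimum by the geometric mean with weights $1-\theta/\alpha$ and $\theta/\alpha$. By (4.3),

$$P(\rho_p\le t)\le Ct^{\alpha+\theta}E[d_*^{-\theta}]\,E[v_{pp}^{\theta-\alpha}\|w\|^{-2\theta}].$$

The first expectation is finite because $\theta<\alpha$. Given $\Gamma$ and $v_{pp}$, the vector $w$ is normal with covariance at least $(v_{pp}/\mathrm{tr}\Gamma^{-1})I$. Since $2\theta<p-1$, the second expectation is at most $CE[v_{pp}^{-\alpha}]E[(\mathrm{tr}\Gamma^{-1})^\theta]<\infty$. Thus $P(\rho_j\le t)\le Ct^2$ for each $j$, and we may further restrict to $\{\rho_j\ge\varepsilon\text{ for all }j\}$.

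On this set $s_{jj}\ge\rho_j^2/M\ge\varepsilon^2/M$. Hence

$$\mathrm{tr}S^{-1}\le C\sum_js_{jj}(S^{-1})_{jj}\le C\|W\|_{op}\|W^{-1}\|_{op}\,\mathrm{tr}\Gamma^{-1}.$$

By (4.3) and $\eta\ge2$, the right side exceeds $1/t$ with probability $O(t^2)$. Applying Lemma 2.2 (1) to the smallest eigenvalue of $S$ completes the proof. ■

## 5 Simultaneous estimation of two precisions

Let $k=2$ and $p_1=p_2=1$, so that every prior is invariant. Fix $K>1$ and put $x=s_1/s_2^K$. Here the dominating estimator can be written down.

**Theorem 5.1** *Suppose that $m_\pi=M(x)$, where $M(x)\asymp\min(x,x^{-1/K})$ and $xM'/M$ is bounded. Then $\delta^\pi$ is bounded and $m_\pi$ is recurrent. If $s_2\delta_2^\pi<2K-2$ at some point, then $\delta^\pi$ is dominated by*

$$\Big(\delta_1^\pi-\frac{\varepsilon\,\psi(x)}{s_2^KM(x)},\ \delta_2^\pi\Big)$$

*for a suitable smooth $\psi\ge0$ with compact support in $(0,\infty)$ and all small $\varepsilon>0$.*

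**Proof.** Boundedness follows from (1.3). The function $m$ is bounded on the quadrant, and $m\le C\min(s_1,s_2)$ on each annulus. Recurrence follows from Lemma 2.2 (1), applied first to $\|S\|$ and then to $\min(s_1,s_2)$.

Put $\omega(x)=x^{(K-a_2-1)/K}/M(x)$. Since $s_2\delta_2^\pi=2a_2+2KxM'/M$, we have

$$\frac{x\omega'}{\omega}=\frac{2K-2-s_2\delta_2^\pi}{2K}.$$

Choose $\psi\not\equiv0$ supported in a compact interval on which $\omega'>0$. By (2.3), the change in risk is

$$\varepsilon E\Big[s_2^{-2K}\Big(\frac{4\psi'}M+\frac{\varepsilon\psi^2}{M^2}\Big)\Big].$$

Condition on $s_1$ and change the variable from $s_2$ to $x$. The conditional expectation becomes a positive multiple of

$$\int\omega\,e\,\Big(4\psi'+\frac{\varepsilon\psi^2}M\Big)dx,\qquad e(x)=\exp\{-\lambda_2(s_1/x)^{1/K}/2\}.$$

Since $e$ is increasing, integration by parts bounds this by $\int e\,\psi\,(-4\omega'+\varepsilon\omega\psi/M)\,dx$. The bound is negative for all $s_1$ and $\lambda_2$ once $\varepsilon$ is small. ■

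Let $\Pi_K(x)=x(1+x)^{-1-1/K}$, and let $\Pi_0\ge0$ be a nonzero smooth function with compact support in $(0,\infty)$. Write $\pi_K$ and $\pi_0$ for the densities obtained by evaluating these functions at $\sigma_1/\sigma_2^K$, where $\sigma_i=1/\lambda_i$. For each $L\ge0$, the density $\pi_K+L\pi_0$ is regular, and $\pi_K+L\pi_0\asymp\pi_K$.

**Corollary 5.1** *Each prior $\pi_K+L\pi_0$ has a bounded estimator and a recurrent marginal.*

(1) *The estimator for $\pi_K$ is inadmissible if $n_2<2K+2$, and admissible if $n_1$ and $n_2$ are large enough.*

(2) *For any $n_1,n_2>4$, the estimator for $\pi_K+L\pi_0$ is inadmissible when $L$ is large enough.*

**Proof.** Put $\Pi=\Pi_K+L\Pi_0$. By (2.1), $M(x)=cE\,\Pi(xZ)$, where $Z=W_2^K/W_1$ and the $W_i\sim\chi^2_{2a_i}$ are independent. Since $a_i>1$, both $EZ$ and $EZ^{-1/K}$ are finite. So the assumptions on $M$ in Theorem 5.1 hold.

As $M\asymp x^{-1/K}$ at infinity, $\inf xM'/M\le-1/K$, and therefore $\inf s_2\delta_2^\pi\le2a_2-2$. This proves the first part of (1). The second part follows from Corollary 3.1, since $\pi_K$ is recurrent by the argument used for $m$.

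On the support of $\pi_0$ we have $\lambda_2\asymp\lambda_1^{1/K}$. Hence $\delta_2^{\pi_0}$ stays bounded as $s_2\to0$ with $s_1$ fixed, and $s_2\delta_2^{\pi_0}<2K-2$ at some point. As $L\to\infty$, the estimator for $\pi_K+L\pi_0$ converges pointwise to $\delta^{\pi_0}$. This proves (2). ■

For all large sample sizes we therefore have two regular priors of the same order of magnitude, with marginals of the same order of magnitude, only one of which gives an admissible estimator. No criterion depending only on these orders of magnitude can be both necessary and sufficient. This excludes the recurrence of any other diffusion whose Dirichlet form is a fixed quadratic form in $\mathcal Dv$ weighted by $\pi$ or $m_\pi$.

**Remark 5.1** The bound $r_i>\gamma_i+2$ in Theorem 3.1 is sharp up to four degrees of freedom. Let $m$ be the marginal of $\pi_K$ at sample sizes $n_i'>4$. It is also a marginal at $n_i=n_i'+r_i$, where (3.2) holds. Since $-1/K\le xM'/M\le1$, condition (3.1) holds with $\gamma_1=2/K$ and $\gamma_2=2K$.

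Take $r_1$ large and any $0<r_2<\gamma_2-2$. For $n_2'$ close to 4 we have $n_2<2K+2$, and Theorem 5.1 shows that the estimator is inadmissible. We do not know the exact threshold. ■

Combining the two constructions covers every model except that of a single scalar precision.

**Theorem 5.2** *Let $p_*\ge2$, and let the $n_i>p_i+3$ be arbitrary. There is a prior $\pi$ such that $\delta^\pi$ is bounded, $m_\pi$ is recurrent, and $\delta^\pi$ is inadmissible.*

**Proof.** If some $p_i\ge2$, use (4.2) in that block with $\eta=2$ and $\alpha=7/4$. Otherwise use Corollary 5.1 (2) in the first two blocks. Give the remaining blocks independent priors (4.2) with $\alpha=\eta=3$, omitting $\Gamma$ when $p_i=1$.

The resulting estimator is bounded. It is inadmissible because the part belonging to the selected blocks is inadmissible. The prior on the remaining blocks is proper and has $\int\|\Lambda\|^2d\pi<\infty$. Choose a cut-off of small energy for the selected blocks, and multiply it by $\chi_t$ in the remaining ones. By (2.2), the product has small energy for large $t$. Hence $m_\pi$ is recurrent. ■
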